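# The Size of the Set Where a Simplicial Subdivision Process with Recurrent Bisections Fails to Shrink

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider radial subdivision processes of a $d$-simplex, $d\ge2$, in which every branch contains infinitely many longest-edge bisections, the other subdivision points being arbitrary. Such a process need not be exhaustive, but we show that the set on which it fails to shrink has measure zero. Suppose that bisections are prescribed at certain generations, no two consecutive, $m_k$ of them below $k$, and let $c=\limsup m_k(\log k)/k$. The largest possible Hausdorff dimension of this set is then exactly $d-c/(c+\log2)$ for triangles, and in every dimension when the subdivision points lie on edges. In general it lies between this number and $d-c/(c+\log d)$. The underlying estimate also gives a sharp condition of Denjoy–Carleman type: a branch is exhaustive if $\sum v_m^{1/m}=\infty$, where $v_m$ is its relative volume after the $m$-th bisection.

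**Key words.** Branch and bound, radial subdivision, exhaustive and weakly exhaustive processes, Hausdorff dimension, Carleman's inequality.

## 1. Introduction

A simplicial or conical branch and bound algorithm builds a tree of simplices by radial subdivision. A branch $S_0\supset S_1\supset\cdots$ of this tree is *exhaustive* if the diameters $\delta(S_k)$ tend to zero. This is the case when every step is a *bisection*, i.e. a subdivision at the midpoint of a longest edge [7]. In practice one prefers to subdivide at a point suggested by the relaxation and to bisect only occasionally.

Tuy [11] justified this practice. He proved that a branch with infinitely many bisections is *weakly exhaustive*: along a subsequence, the subdivision points converge to a vertex of the limit polytope. He also constructed a sequence of triangles that is bisected at every second step and is not exhaustive. We say that a non-exhaustive branch *stalls*. The union of the limit sets $\bigcap_kS_k$ of all stalling branches is the *stall set* $E$ of the process. Tuy's two results suggest the question:

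*How large can the stall set be, and how does its size depend on the frequency of the bisections?*

Earlier work concerns whether $E$ is empty. Sufficient conditions were given by Tuy, Khachaturov and Utkin [12], Tuy [11] and Horst [5]. Dickinson [2] gave counterexamples to several plausible conditions, together with a flexible exhaustive scheme. The convergence theorems for pure $\omega$-subdivision [6, 9, 10] use the optimality of the subdivision points and concern the bounds rather than the diameters. Recent work on pure bisection [1, 8] shows that shapes may degenerate, but there the diameters always tend to zero. The size of a nonempty stall set does not seem to have been studied.

We show that the critical frequency is one bisection in about $\log k$ generations. If bisections recur on every branch, however rarely, $E$ is a null set. If they are much rarer than the critical frequency, $E$ can still have dimension $d$. If they are much more frequent, for instance periodic, $\dim E\le d-1$. At the critical frequency intermediate dimensions appear. For example, if triangles are bisected at the odd prime generations, the largest possible dimension is
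$$2-\frac1{1+\log2}=1.409\ldots$$

Section 2 proves the basic estimate, by which a simplex that keeps its diameter through $m$ bisections loses volume factorially in $m$, and derives a condition for exhaustiveness. Section 3 constructs stalling branches showing that this condition is best possible. Section 4 treats the dimension of $E$. Section 5 applies the results to subdivision rules.

## 2. A Volume Condition for Exhaustiveness

Throughout, $d\ge2$ and $n=d+1$. Let $S=[s^1,\dots,s^n]$ be a $d$-simplex in Euclidean space $R^d$, with volume $|S|$. Let $w=\sum\lambda_is^i$ be a point of $S$ other than a vertex, and $J=\{j:\lambda_j>0\}$. The *radial subdivision* at $w$ divides $S$ into the *sons* $S(j,w)$, $j\in J$, obtained by replacing $s^j$ with $w$. Thus $|S(j,w)|=\lambda_j|S|$, and there are two sons exactly when $w$ lies on an edge.

A *process* assigns a radial subdivision, in any manner, to an initial simplex $S_0$ of generation $0$ and to each of its descendants. The tree of an algorithm can be completed to a process by bisecting its leaves forever, which creates no stalling branch. We write $m(S)$ for the number of bisections on the path from $S_0$ to $S$.

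DEFINITION. For $q>0$ and $x\in S$ let
$$R_S(x)=\max_{z\in S}\|x-z\|,\qquad Y_S(x)=1+q\Big(1-\frac{R_S(x)}{\delta(S)}\Big),\qquad \Phi(S)=\frac{|S|\,\delta(S)^{nq}}{\prod_{i=1}^nY_S(s^i)}.$$

The function $Y_S$ is concave. Since $\delta(S)/2\le R_S\le\delta(S)$, its values lie in $[1,1+q/2]$. It equals $1$ at both endpoints of a longest edge. The form of $\Phi$ is suggested by the classical formula $\int_SY^{-n}=|S|/\prod Y(s^i)$ for a positive affine function $Y$.

LEMMA 1. *Put $\pi_j=\lambda_jY_S(s^j)/Y_S(w)$ for $j\in J$. Then:*

(a) *$\Phi(S(j,w))\le\pi_j\Phi(S)$ and $\sum_j\pi_j\le1$;*

(b) *for a bisection, $\sum_j\pi_j\le(1+q/8)^{-1}$;*

(c) *if there are $n$ sons, $\min_j\pi_j\le q^{-1/2}$.*

*Proof.* (a) Let $S'=S(j,w)$, $\delta=\delta(S)$ and $\delta'=\delta(S')$. For $x\in S'$ we have $R_{S'}(x)\le R_S(x)$ and $R_{S'}(x)\le\delta'$. Hence
$$Y_S(x)-Y_{S'}(x)\le qR_{S'}(x)\Big(\frac1{\delta'}-\frac1\delta\Big)\le q\Big(1-\frac{\delta'}\delta\Big)\le q\log\frac\delta{\delta'}\le\Big(\frac\delta{\delta'}\Big)^q-1 .$$
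Since $Y_{S'}\ge1$, this gives $(\delta')^q/Y_{S'}(x)\le\delta^q/Y_S(x)$. Multiply these inequalities over the $n$ vertices of $S'$ and use $|S'|=\lambda_j|S|$ to obtain the first assertion. The second is the concavity of $Y_S$.

(b) Let $w$ be the midpoint of a longest edge $[s,s']$. For $z\in S$,
$$\|w-z\|^2=\tfrac12\|s-z\|^2+\tfrac12\|s'-z\|^2-\tfrac14\delta^2\le\tfrac34\delta^2 .$$
Therefore $Y_S(w)\ge1+q(1-\sqrt3/2)\ge1+q/8$, while $Y_S(s)=Y_S(s')=1$.

(c) Put $\theta=1-R_S(w)/\delta$ and let $s^l$ be a vertex farthest from $w$. Then
$$R_S(w)=\|w-s^l\|\le(1-\lambda_l)R_S(s^l).$$
It follows that $\lambda_l\le\theta$ and $Y_S(s^l)\le Y_S(w)$, so $\pi_l\le\theta$. If $s^i$ is an endpoint of a longest edge, then $\pi_i\le1/(1+q\theta)$. One of the numbers $\theta$ and $1/(1+q\theta)$ is at most $q^{-1/2}$. □

Now set $W(S)=(1+q/8)^{m(S)}\Phi(S)$. By (a) and (b),
$$\sum_{S'\text{ son of }S}W(S')\le W(S).\tag{1}$$
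In particular $W(S)\le W(S_0)$. Moreover $Y_S=1$ at two vertices of $S$, and $Y_{S_0}\ge1$, so
$$\frac{|S|}{|S_0|}\le\Big(\frac{\delta(S_0)}{\delta(S)}\Big)^{nq}\,\frac{(1+q/2)^{n-2}}{(1+q/8)^{m(S)}}\,\frac{W(S)}{W(S_0)}.\tag{2}$$

THEOREM 1. *Let $L>0$, $m\ge n-1$ and $\mu=m-n+2$. Let $\mathcal A$ be a family of simplices of a process, none a descendant of another, each with $m(S)\ge m$ and $\delta(S)\ge e^{-L}\delta(S_0)$. Then*
$$\sum_{S\in\mathcal A}|S|\le4^{n-2}\Big(\frac{22\,nL}{\mu}\Big)^{\mu}|S_0| .$$

*Proof.* Repeated use of (1) gives $\sum W(S)\le W(S_0)$ for every finite subfamily, hence for $\mathcal A$. Sum (2) over $\mathcal A$ and use $1+q/2\le4(1+q/8)$:
$$\sum_{S\in\mathcal A}|S|\le4^{n-2}e^{nqL}(8/q)^\mu|S_0|.$$
Take $q=\mu/(nL)$ and note that $8e<22$. □

COROLLARY 1. *If every branch of a process contains infinitely many bisections, its stall set has Lebesgue measure zero.*

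*Proof.* Every stalling branch satisfies $\inf_k\delta(S_k)\ge e^{-L}\delta(S_0)$ for some integer $L\ge1$. Fix $L$. The limit sets of these branches are covered by the simplices of diameter at least $e^{-L}\delta(S_0)$ that arise directly from the $m$-th bisection on their path. By Theorem 1 the total volume of these simplices tends to zero as $m\to\infty$. □

Consider now a single branch. Let $T_m$ be the simplex produced on it by the $m$-th bisection, and $v_m=|T_m|/|S_0|$. We shall use Carleman's inequality [4, Theorem 334]: for $p_j\ge0$,
$$\sum_m(p_1\cdots p_m)^{1/m}\le e\sum_jp_j.$$

THEOREM 2. *On any branch with at least $M$ bisections,*
$$\delta(T_M)\le9\,\delta(S_0)\exp\Big(-\frac1{1200\,n}\sum_{m=1}^Mv_m^{1/m}\Big).$$
*In particular, a branch with infinitely many bisections is exhaustive if*
$$\sum_{m=1}^\infty v_m^{1/m}=\infty.\tag{3}$$

*Proof.* The case $M\le n$ is trivial, so let $M>n$. Put $L=\log(\delta(S_0)/\delta(T_M))$, and for $r\ge0$ put
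$$a_r=\min\{n2^r,M\},\qquad L_r=\log\frac{\delta(T_{a_r})}{\delta(T_{a_{r+1}})},\qquad q_r=\frac{2^r}{L_r+2^{-r}}.$$
Then $\sum L_r\le L$, $q_rL_r\le2^r$, and $1+q_r/2\le1+4^r/2\le e^{2^r}$.

For $a_r<m\le a_{r+1}$, apply (2) with $q=q_r$ and with $T_{a_r}$ as initial simplex. This gives
$$v_m/v_{a_r}\le e^{2n2^r}(8/q_r)^{m-a_r}.$$
Define $p_j=1$ for $j\le n$, and $p_j=8/q_r$ for $a_r<j\le a_{r+1}$. Multiplying the estimates for successive blocks, we get for $a_r<m\le a_{r+1}$
$$v_m\le e^{4n2^r}p_1\cdots p_m\le e^{4m}p_1\cdots p_m .$$
The resulting bound also holds for $m\le n$, since $v_m\le1$. Furthermore
$$\sum_{j\le M}p_j\le n+\sum_{r\ge0}8n(L_r+2^{-r})\le n(8L+17).$$
By Carleman's inequality, $\sum_{m\le M}v_m^{1/m}\le e^5n(8L+17)$. The theorem follows because $8e^5<1200$ and $e^{17/8}<9$. □

REMARK. Condition (3) has the form of the Denjoy–Carleman condition for quasi-analyticity, which is where Carleman's inequality originated. It complements Theorem 1 of [11]. That theorem requires every subdivision point to be within $\rho\,\delta(S)$ of all vertices of $S$, for a fixed $\rho<1$ (the *eccentricity condition*). Condition (3) makes no such requirement. For pure bisection $v_m^{1/m}=1/2$, and Theorem 2 gives Kearfott's rate $\exp(-\text{const}\cdot M/n)$ [7], with a worse constant.

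## 3. Branches That Stall

The following construction is a quantitative version of Tuy's example. Let $e_1,\dots,e_d$ be the unit vectors, and let
$$P=[0,\ e_1,\ e_1+\tfrac1{10}e_2],\qquad z^l=\tfrac12e_1+\tfrac1{10}e_l\quad(3\le l\le d).$$
For $a,a'\in P$ write $S\langle a,a'\rangle=[0,a,a',z^3,\dots,z^d]$. The initial simplex is $S^*=S\langle e_1,e_1+\frac1{10}e_2\rangle$.

Call $S\langle a,a'\rangle$ *long* if the first coordinates $a_1,a_1'$ are at least $9/10$. In a long simplex, the edges $[0,a]$ and $[0,a']$ have length at least $0.9$ and all the others are shorter than $0.6$. We use two operations on long simplices.

**(A)** Subdivide at a point of the open edge $(a,a')$ and keep either son.

**(B$_p$)** Label the vertices so that $\|a\|\ge\|a'\|$. Bisect $[0,a]$ and keep $S\langle a/2,a'\rangle$. Then subdivide at $w=(1-p)a'+p\,a/2$ and keep $S\langle w,a'\rangle$. Here $0<p<1$.

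Operation (A) is not a bisection. Neither is the second step of (B$_p$), since $\|a'-a/2\|<0.6$. Operation (B$_p$) multiplies the volume by $p/2$.

LEMMA 2. *Starting from $S^*$, any succession of these operations whose parameters $p$ have sum at most $1/5$ leads to a long simplex after each operation. An infinite succession of this kind is therefore a stalling branch.*

*Proof.* The number $\min\{a_1,a_1'\}$ is initially $1$, and (A) does not decrease it. In (B$_p$) we have $w_1\ge(1-p/2)\min\{a_1,a_1'\}$. Finally, $\prod(1-p/2)\ge1-\frac12\sum p\ge9/10$. □

In particular, $m$ operations with $p=1/(5m)$ leave a long simplex of relative volume $(10m)^{-m}$. So the factorial rate in Theorem 1 cannot be improved. Condition (3) is also sharp, in the following sense.

THEOREM 3. *Let $u_0=1,u_1,u_2,\dots$ be positive numbers with $u_m/u_{m-1}$ nonincreasing. The following are equivalent:*

(i) *every branch with infinitely many bisections and with $v_m\ge u_m$ for all large $m$ is exhaustive;*

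(ii) $\sum u_m^{1/m}=\infty$.

*Proof.* Theorem 2 shows that (ii) implies (i). Suppose that (ii) fails. Since $u_m/u_{m-1}\le u_m^{1/m}$, these ratios are summable. Choose $p_j>0$ with $\sum p_j\le1/5$ and $p_j=4u_j/u_{j-1}$ for all large $j$. Apply (B$_{p_1}$), (B$_{p_2}$), … to $S^*$. The branch stalls by Lemma 2. For large $m$, with a constant $C>0$,
$$v_m=2^{-m}p_1\cdots p_{m-1}=C\,2^mu_{m-1}\ge u_m .\qquad\square$$

For example, $v_m\ge1/m!$ forces exhaustiveness, whereas $v_m\ge1/(m!)^{1+\varepsilon}$ does not for any $\varepsilon>0$.

## 4. Dimension of the Stall Set

Define the *bisection rate* of a branch as
$$\limsup_{k\to\infty}\ m(S_k)\,\frac{\log k}{k}\ \in[0,\infty].$$
We write $\dim$ for Hausdorff dimension. A fraction $c/(c+\log b)$ is read as $1$ when $c=\infty$.

THEOREM 4. *Let $b$ be an integer with $2\le b\le d$. Consider any process, assuming if $b<d$ that no simplex has more than $b$ sons. For $0<c\le\infty$, let $E_c$ be the union of the limit sets of its stalling branches of bisection rate at least $c$. Then*
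$$\dim E_c\le d-\frac c{c+\log b}.$$

*Proof.* Fix numbers $c'$ and $t$ with $0<c'<c$ and $\log b/(c'+\log b)<t<1$, and fix an integer $L\ge1$. For $k\ge3$ let $\mathcal A_k$ consist of the simplices of generation $k$ with
$$\delta(S)\ge e^{-L}\delta(S_0),\qquad m(S)\ge c'k/\log k .$$
Let $F_L$ be the set of points covered by $\mathcal A_k$ for infinitely many $k$. Then $E_c\subset\bigcup_LF_L$. It suffices to prove $\dim F_L\le d-1+t$, and then to let $t$ decrease to its lower bound and $c'$ increase to $c$.

We first estimate $\sum_{\mathcal A_k}|S|^t$, using the weight $W$ with $q=k/\log k$. Every simplex $S$ satisfies
$$\sum_{S'\text{ son of }S}W(S')^t\le\big(b^{1-t}+q^{-t/2}\big)W(S)^t.\tag{4}$$
Indeed, with at most $b$ sons, (4) follows from (1) and Hölder's inequality. Otherwise $b=d$ and there are $n$ sons, so the step is not a bisection. By Lemma 1(c) one son has $W(S')\le q^{-1/2}W(S)$, and Hölder's inequality applies to the other $d$.

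Iterating (4) over $k$ generations gives
$$\sum_{S\in\mathcal A_k}W(S)^t\le e^{k(1-t)\log b+o(k)}\,W(S_0)^t .$$
We have $q=o(k)$ and $q\log(1+q/8)=k+o(k)$. Hence (2) yields, uniformly for $S\in\mathcal A_k$,
$$|S|\le e^{-c'k+o(k)}\,W(S)/W(S_0).$$
Together these give
$$\sum_{S\in\mathcal A_k}|S|^t\le\exp\big(k[(1-t)\log b-tc']+o(k)\big).\tag{5}$$
The bracket is negative by the choice of $t$, so (5) is summable in $k$.

Next we cover each simplex by cubes, as is customary for self-affine sets [3, Section 9.4]. Below, $C$ denotes constants depending only on $S_0$. By John's theorem, $S$ contains an ellipsoid whose $d$-fold enlargement about its centre contains $S$. Hence $S$ lies in a rectangular box with sides $h_1\ge\dots\ge h_d$, where $h_1\le C$ and $h_1\cdots h_d\le C|S|$. Cover the box by at most $2^d\prod(h_i/h_d)$ cubes of side $h_d$. The $(d-1+t)$-th powers of their diameters have sum at most
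$$C\,h_1\cdots h_{d-1}h_d^{\,t}=C\,(h_1\cdots h_d)^t(h_1\cdots h_{d-1})^{1-t}\le C|S|^t .$$
For every $k_0$, the families $\mathcal A_k$ with $k\ge k_0$ cover $F_L$. By (5), the corresponding sum over all the cubes tends to zero as $k_0\to\infty$. Thus $F_L$ has $(d-1+t)$-dimensional Hausdorff measure zero. □

A *schedule* is an infinite set $\Delta$ of nonnegative integers. A process *follows* $\Delta$ if it bisects every simplex whose generation is in $\Delta$, the other subdivisions being unrestricted. Put
$$m_k=\#(\Delta\cap[0,k)),\qquad c(\Delta)=\limsup_{k\to\infty}\ m_k\frac{\log k}k .$$
Every branch of such a process has bisection rate at least $c(\Delta)$.

THEOREM 5. *Let $\Delta$ be a schedule containing no two consecutive integers, and let $c=c(\Delta)$. There is a process with initial simplex $S^*$ that follows $\Delta$, subdivides only at points on edges, and has*
$$\dim E=d-\frac c{c+\log2}.$$

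*Proof.* The upper bound is Theorem 4 with $b=2$, and is trivial for $c=0$. We construct a process attaining it.

Let $\sigma(x)=x_2/x_1$. The *slope interval* of $S\langle a,a'\rangle$ is the closed interval with endpoints $\sigma(a)$ and $\sigma(a')$. In operation (A) we can choose the point so that the two sons receive the two halves of this interval. In (B$_p$) the bisection leaves the interval unchanged, and
$$\sigma(w)-\sigma(a')=r\,\big(\sigma(a)-\sigma(a')\big),\qquad r=\frac{p\,a_1}{2w_1}.$$
The ratio $r$ runs continuously from $0$ to $1$ with $p$, and $r\ge0.45\,p$. So any contraction ratio $r\in(0,1)$ can be realized with $p\le3r$.

Put $r_j=\kappa/(j\log^2(j+1))$, with $\kappa$ chosen so that $\sum r_j=1/15$. Starting from $S^*$, proceed as follows.

1. If $k$ is the $j$-th element of $\Delta$, apply (B$_p$) with ratio $r_j$ to every retained simplex. This occupies generations $k$ and $k+1\notin\Delta$.
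2. At every other generation apply (A) to every retained simplex, halving its slope interval, and retain both sons.
3. Bisect forever all simplices that are not retained.

By Lemma 2 the operations remain available and every retained branch stalls. The process follows $\Delta$.

Let $f_k\ge k-2m_k$ be the number of generations below $k$ at which (A) is used. Generation $k$ has $2^{f_k}$ retained simplices. Their slope intervals have disjoint interiors and a common length $\ell_k$, where $\ell_k\to0$ and
$$\ell_k\ge\tfrac1{10}\,2^{-f_k}r_1\cdots r_{m_k}.$$
Each retained branch thus has a limiting slope. Let $K$ be the nonempty compact set of these slopes.

We claim that $\dim K\ge\log2/(c+\log2)$. For $c=\infty$ there is nothing to prove. For $c<\infty$ we have $m_k=o(k)$, so $f_k=k+o(k)$, and
$$\log\frac1{r_1\cdots r_{m_k}}\le m_k\log\frac1{r_k}\le(c+o(1))k .$$
Consequently $\ell_{k+1}\ge\exp(-(c+\log2+o(1))k)$.

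Let $\nu$ be the distribution of the limiting slope when a fair coin chooses the son at each operation (A). An interval $U$ with $\ell_{k+1}<|U|\le\ell_k$ meets at most three slope intervals of generation $k$, so $\nu(U)\le3\cdot2^{-f_k}$. For each $t<\log2/(c+\log2)$ it follows that $\nu(U)\le|U|^t$ for all sufficiently short $U$. The mass distribution principle [3, Section 4.1] proves the claim.

Finally, a long simplex contains $x(e_1+\sigma e_2)$ whenever $0\le x\le9/10$ and $\sigma$ is in its slope interval. It also contains all the $z^l$. Hence $E$ contains the image of $K\times[\frac12,\frac9{10}]\times[0,\frac1d]^{d-2}$ under the map
$$(\sigma,x,t_3,\dots,t_d)\longmapsto y=(1-\tau)\,x\,(e_1+\sigma e_2)+\sum_lt_lz^l,\qquad\tau=\sum_lt_l .$$
This map is bi-Lipschitz. Its inverse is given by
$$t_l=10y_l,\qquad x=\frac{y_1-\tau/2}{1-\tau},\qquad\sigma=\frac{y_2}{y_1-\tau/2},$$
and both denominators are at least $1/d$. The inequality $\dim(A\times B)\ge\dim A+\dim B$ [3, Section 7.1] now gives $\dim E\ge\dim K+d-1$, as required. □

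Theorems 4 and 5 together answer the question of the introduction.

COROLLARY 2. *Let $\Delta$ be a schedule containing no two consecutive integers, and let $c=c(\Delta)$. Let $D$ be the supremum of $\dim E$ over all initial $d$-simplices and all processes following $\Delta$. Then*
$$d-\frac c{c+\log2}\le D\le d-\frac c{c+\log d}.$$
*In particular, $D=d$ if and only if $c=0$, and $D=d-1$ if and only if $c=\infty$. The left side is the exact maximum for $d=2$. For every $d$ it is the exact maximum over processes that subdivide only at points on edges.*

REMARKS. (i) The multiples of a fixed $N\ge2$ have $c=\infty$, so $D=d-1$ regardless of $N$. The odd primes have $c=1$ by the prime number theorem, which gives the value quoted in the introduction. The perfect squares have $c=0$, so the stall set is null but can have dimension $d$.

(ii) We have not determined $D$ exactly when $d\ge3$, $0<c<\infty$ and simplices may have more than two sons.

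## 5. Applications

Weak exhaustiveness suffices for the algorithms of [11], but other methods need exhaustiveness. One example, mentioned there, is the extension to unbounded feasible sets. The exhaustive adaptive rule discussed in [11] tests the eccentricity condition at each step. Theorem 2 shows that a lower bound on the barycentric coordinates can replace this test, and determines how small that bound may be.

Let $1\le N_1\le N_2\le\cdots$ be integers and let $\frac12\ge\eta_1\ge\eta_2\ge\dots>0$. Call a branch with infinitely many bisections *admissible* if the following holds for all large $j$: between the $j$-th and the $(j+1)$-th bisection there are at most $N_j$ subdivisions, and their points have all nonzero barycentric coordinates at least $\eta_j$.

THEOREM 6. *Every admissible branch is exhaustive if and only if $\sum_j\eta_j^{N_j}=\infty$.*

*Proof.* On an admissible branch, $v_{j+1}/v_j\ge\eta_j^{N_j}/2$ for all $j\ge j_0$, say. The right side is nonincreasing in $j$. Hence $v_m^{1/m}\ge v_{j_0}\eta_m^{N_m}/2$ for $m\ge j_0$, and divergence of the series implies (3).

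If the series converges, choose $p_j>0$ with $\sum p_j\le1/5$ and $p_j=\eta_j^{N_j}$ for large $j$. Apply (B$_{p_1}$), (B$_{p_2}$), … to $S^*$. For large $j$, replace the second step of (B$_{p_j}$) by $N_j$ successive subdivisions at the points
$$w^i=(1-\eta_j)a'+\eta_jw^{i-1},\qquad w^0=a/2,$$
keeping $S\langle w^i,a'\rangle$ each time. None of these steps is a bisection, and they end at the same simplex as the step they replace. The branch is admissible, and it stalls by Lemma 2. □

Thus, with a fixed tolerance $\eta$, bisections may become ever rarer. Gaps $N_j=\lceil A\log(j+1)\rceil$, $A>0$, guarantee exhaustiveness exactly when $A\log(1/\eta)\le1$. With fixed gaps, the tolerance may instead tend to zero. This leads to the following rule, for an integer $N\ge2$ and a nonincreasing sequence $\theta_k\in(0,1]$.

DAMPED $\omega$-SUBDIVISION RULE. If the generation $k$ of $S$ is a multiple of $N$, bisect $S$. Otherwise let $\omega\in S$ be the point proposed by the algorithm, assumed not to be a vertex. Let $g$ be the centroid of the smallest face of $S$ containing $\omega$, and subdivide at $(1-\theta_k)\omega+\theta_kg$.

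COROLLARY 3. *However the points $\omega$ are chosen, this rule is exhaustive if $\sum\theta_k^{N-1}=\infty$. If $\theta_k=\theta$ is constant, every simplex $S$ of generation $k$ satisfies*
$$\delta(S)\le9\,\delta(S_0)\exp\Big(-\frac{(\theta/n)^{N-1}k}{2400\,nN}\Big).$$

*Proof.* At a step that is not a scheduled bisection, the nonzero barycentric coordinates are at least $\theta_k/n$. The $(j+1)$-th bisection occurs at generation $jN$ at the latest. So Theorem 6 applies with $N_j=N-1$ and $\eta_j=\theta_{jN}/n$, and the series diverges because $\theta_k$ is nonincreasing.

For constant $\theta$ we have $v_m^{1/m}\ge(\theta/n)^{N-1}/2$, and at least $k/N$ bisections precede generation $k$. Apply Theorem 2. □

One may take $\theta_k=k^{-1/(N-1)}$ for $k\ge1$. The damped point then produces as many sons as $\omega$ does, and its distance from $\omega$ is $o(\delta(S))$. With periodic bisections, a vanishing displacement of the subdivision points is therefore enough to turn weak exhaustiveness into exhaustiveness.
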